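# RT-Net: The Optimal Data-Consistency Cost of Deep Unfolding with Learned Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic deep unfolding aims to match a batch unfolded network at a fraction of its cost. We determine the smallest possible fraction. For networks with nonexpansive learned priors, we give a formula, tight up to universal constants, for the number of passes over the measurement operator needed to reproduce the batch output. One of three methods always attains it: the batch network, SGD-Net, or a *residual tracking network (RT-Net)* that we introduce. RT-Net keeps the trained weights and does not require the prior to come from a regularizer. The lower bound covers every randomized algorithm, even one that knows the priors and may retrain without limit. We also quantify the effect of weight sharing. For fixed accuracy and number of measurement blocks, a weight-shared RED network of depth $Q$ requires $\Theta(Q^{3/4})$ data-consistency evaluations, whereas a weight-shared PnP network requires $\Theta(Q)$. With sufficiently redundant measurements, $O(\log\log Q)$ passes suffice for both.

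## 1. Introduction

Deep unfolding reconstructs an image by alternating a learned prior with data-consistency layers. A batch network with $Q$ layers and $I$ measurement blocks applies every block in every layer, so its cost grows like $IQ$.

Liu et al. [1] proposed SGD-Net, in which each layer uses a random minibatch of blocks. In their tomography experiments it matched the batch network. They proved that training reaches a stationary point of the batch loss up to an error that decays with the minibatch size. That result does not say how much computation can be saved, or whether another design could save more. Convergence theory does not settle this either. The output of a truncated network may be far from every fixed point, and a learned prior need not decrease any objective.

We answer both questions for nonexpansive priors.

- We construct RT-Net, whose error is controlled by how quickly the measurement residual of the batch network changes between layers (Theorem 1).
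- We prove that the best of RT-Net, SGD-Net, and batch processing is minimax optimal (Theorem 2). In particular, SGD-Net is optimal whenever its guarantee requires at most one pass.
- We determine the cost of weight-shared networks up to constant factors and an additive $\log\log Q$ passes (Theorem 3).

## 2. Background

### 2.1 Inverse problems and unfolded networks

Consider an image $x\in\mathbb C^n$ and the data-fidelity term $g(x)=\frac1{2I}\sum_{i=1}^I\|A_ix-y_i\|^2$. Unfolding regularization by denoising (RED) [4] or plug-and-play priors (PnP) [5] gives, for $0\le q<Q$,

$$
\begin{aligned}
\text{U-RED:}\quad &x^{q+1}=x^q-\gamma\nabla g(x^q)-\gamma\tau\,(x^q-R_q(x^q)),\\
\text{U-PnP:}\quad &x^{q+1}=R_q(x^q-\gamma\nabla g(x^q)).
\end{aligned}
$$

Here $\gamma,\tau>0$, and $R_q$ is the learned prior. Practical denoisers usually have asymmetric Jacobians [6], so these iterations are not descent methods in general.

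We absorb the step size by defining

$$K_i=\sqrt{\gamma/I}\,A_i,\qquad r_i(x)=\sqrt{\gamma/I}\,(A_ix-y_i).$$

Let $K$ and $r(x)$ stack these blocks, and put $r^q=r(x^q)$. Then $\gamma\nabla g(x)=K^{\mathsf H}r(x)$. We write either architecture as $x^{q+1}=\mathsf L_q(x^q,K^{\mathsf H}r^q)$.

### 2.2 Stochastic processing of measurements

SGD-Net replaces $\nabla g$ by an average of $B$ independently sampled component gradients. ODER [3] extends this idea to equilibrium models. Its guarantees assume a contractive prior and concern the fixed point.

Tang, Mukherjee, and Schönlieb [2] unfold stochastic primal-dual methods. They bound the recovery error of a simplified network whose prior approximates a projection, under a restricted eigenvalue condition. Their lower bound concerns that particular iteration. They also conjecture that variance reduction helps for deep networks and small minibatches. Our results support this in a worst-case sense.

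RT-Net uses the dual update and extrapolation of stochastic PDHG [8], which are closely related to SAGA [7]. Evaluating one operator less often than another appears in gradient sliding [9], and acceleration at random times appears in [10]. Our reset schedule resembles the rapidly growing schedule of [11]. Those works analyze convergence to a solution. Our contribution is to show that such an update follows the trajectory of a network with arbitrary nonexpansive priors, at optimal cost.

### 2.3 Query lower bounds

Lower bounds are known for finite-sum minimization [12] and for adaptive matrix-vector algorithms [13–15]. The closest in spirit to our query lemma is [13], where the cost of finding several eigenvectors is the product of their number and a Krylov depth. The construction of worst-case operators by nonexpansive extension is familiar from performance estimation [16]. Our setting requires one prior, disclosed to the algorithm, that works for an entire family of hidden measurement operators.

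## 3. Proposed Method

### 3.1 Data-consistency layers with residual memory

RT-Net maintains an image $\tilde x$, a stored residual $z=(z_1,\dots,z_I)$, and its backprojection $K^{\mathsf H}z$. A *reset* sets $z=r(\tilde x)$ and recomputes the backprojection.

Suppose that $\|K_i\|^2\le1/\kappa$ for every $i$. Choose $0<b\le\kappa$, and set

$$p=\frac b\kappa,\qquad \alpha=\frac b{b+2}.$$

Start with $\tilde x^0=x^0$ and a reset. At each layer, select every block independently with probability $p$. Put $\delta_i=\alpha(r_i(\tilde x^q)-z_i^q)$ for selected blocks and $\delta_i=0$ otherwise. Then update

$$
\tilde x^{q+1}=\mathsf L_q\Big(\tilde x^q,\;K^{\mathsf H}z^q+\frac1pK^{\mathsf H}\delta\Big),\qquad z^{q+1}=z^q+\delta. \tag{1}
$$

Only selected blocks are applied, and a layer may select none. The priors are unchanged and are still evaluated $Q$ times. The additional storage is one measurement vector and one image.

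### 3.2 The cost of reproducing a batch network

An *emulator* is a measurable randomized algorithm that receives $x^0$, $y$, all scalar parameters, and complete descriptions of the priors. It learns about the measurement operator only through adaptively chosen products $A_iv$ and $A_i^{\mathsf H}w$. Each product is one *access*, and $2I$ accesses form one *pass*. All other computation is free. Thus an emulator may use retraining, a different architecture, learned sampling, or unlimited memory.

An emulator is *$\varepsilon$-accurate* on a class of networks if its output satisfies $\mathbb E\|\hat x-x^Q\|^2\le\varepsilon^2$ for every member. Let $\mathsf C(\varepsilon)$ be the infimum, over such emulators, of the worst-case expected number of passes. Image and block dimensions are unrestricted.

## 4. Theoretical analysis

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. Likewise, $c$ and $C$ denote small and large positive universal constants. The notation $\langle\cdot,\cdot\rangle$ means the real part of the inner product. We write

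$$\varphi(\rho)=\rho^{1/2}+\rho^{2/3}.$$

**Assumption 1.** *Every $R_q$ is nonexpansive. Moreover, $\|K\|^2+2\gamma\tau\le1$ for U-RED, and $\|K\|\le1$ for U-PnP.*

These are customary stability conditions for the batch iteration. The priors may be nonsmooth and may differ between layers.

**Assumption 2.** *For a given $\kappa\in[1,I]$, every block satisfies $\|K_i\|^2\le1/\kappa$.*

The value $\kappa=1$ is always admissible, and $\kappa=I$ is admissible when $\gamma\max_i\|A_i\|^2\le1$. Thus $\kappa$ measures redundancy, much like the stochastic acceleration factor of [17].

A batch network has *energy at most $S$* and *roughness at most $V$* if

$$\sum_{q=0}^{Q-1}\|r^q\|^2\le S^2,\qquad \sum_{q=0}^{Q-1}\|r^{q+1}-r^q\|^2\le V^2. \tag{2}$$

**Theorem 1.** *Consider a U-RED or U-PnP network satisfying Assumptions 1–2 and (2).*

*(a) RT-Net uses $1+Qb/\kappa$ passes in expectation, and*

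$$\mathbb E\|\tilde x^Q-x^Q\|^2\le\frac{4\kappa^2(b+2)}{b^4}\,V^2.$$

*(b) If $b=B\kappa/I\ge2$, then SGD-Net with the same priors uses $Qb/\kappa$ passes and has mean squared error at most $2S^2/b$.*

The proof is in Appendix A. Our main result shows that these two methods, together with batch processing, exhaust the possible savings.

**Theorem 2.** *Let $Q\ge4$ and $0<\varepsilon\le c\min\{S,QV\}$. For the class of U-RED networks satisfying Assumptions 1–2 and (2),*

$$
\mathsf C(\varepsilon)\asymp\min\Big\{\,Q,\;\;1+\frac Q\kappa\,\varphi\Big(\frac{\kappa V}{\varepsilon}\Big),\;\;\frac{QS^2}{\kappa\varepsilon^2}\Big\}. \tag{3}
$$

*Whichever term is smallest is attained by the batch network, RT-Net, or SGD-Net, respectively.*

The proof is in Appendix B. The implementation in [1] shares its weights across layers. For such networks, no hypothesis on the trajectory is needed.

**Assumption 3.** *All $R_q$ are equal. The batch layer has a fixed point $x^*$ with $\|x^0-x^*\|\le1$ and $\|r(x^*)\|\le\nu$.*

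The distance bound fixes the units. The parameter $\nu$ measures the data misfit at the fixed point.

**Theorem 3.** *Let $Q\ge4$ and $0<\varepsilon\le c$. Define*

$$
b_\star=\min\Big\{\varphi\Big(\frac{\kappa}{\varepsilon\sqrt Q}\Big),\frac1{\varepsilon^2}\Big\}\ \text{ for U-RED},\qquad b_\star=\frac1{\varepsilon^2}\ \text{ for U-PnP}.
$$

*For either class of networks under Assumptions 1–3,*

$$
\mathsf C(\varepsilon)\gtrsim\min\Big\{\,Q,\;\;1+\frac{Qb_\star}\kappa,\;\;\frac{Q(1+Q\nu^2)}{\kappa\varepsilon^2}\Big\}. \tag{4}
$$

*The reverse inequality holds with the middle term replaced by $\log\log Q+Qb_\star/\kappa$. This term is attained by RT-Net with $O(\log\log Q)$ resets.*

The proof is in Appendix C. Table 1 converts these results from passes to accesses.

| Architecture | Optimal number of accesses |
|---|---|
| U-RED, unshared weights, $S^2=Q$ | $\min\{IQ,\ Q^2/\varepsilon^2\}$ |
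| U-PnP, shared weights, $\nu=1$ | $\min\{IQ,\ Q^2/\varepsilon^2,\ I+Q/\varepsilon^2\}$ |
| U-RED, shared weights, $\nu=1$ | $\min\{IQ,\ Q^2/\varepsilon^2,\ I+Q/\varepsilon^2,\ I+\sqrt{I/\varepsilon}\,Q^{3/4}+(IQ/\varepsilon)^{2/3}\}$ |

*Table 1. Costs for $\kappa=I$, up to constants and a factor $\log\log Q$ on the additive term $I$.*

The upper bounds also apply to the training loss. Consider a set of weights for which RT-Net is $\varepsilon$-accurate on every training sample. By Minkowski's inequality, the root mean square losses of RT-Net and the batch network differ by at most $\varepsilon$ throughout that set. A minimizer of the former over the set is therefore $2\varepsilon$-optimal for the latter. Backpropagation through (1) uses the same blocks as the forward computation.

## 5. Conclusion

The energy and roughness of the batch residual determine the minimax cost of reproducing a stable unfolded network. Plain minibatches are optimal below one pass. Beyond that point, residual memory can give polynomial savings, and for weight-shared RED the cost becomes sublinear in the depth.

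These are worst-case results, and we report no experiments. They assume nonexpansive priors, and the lower bounds do not preclude shortcuts for a structured operator known in advance. The additive $\log\log Q$ gap in Theorem 3 is not closed here.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $e=\tilde x-x$. Let $f$ be a random vector with mean $K^{\mathsf H}\zeta$, and write $\operatorname{Var}f=\mathbb E\|f-\mathbb Ef\|^2$. For any fixed $F$, the difference $e^+=\mathsf L_q(\tilde x,F+f)-\mathsf L_q(x,F)$ satisfies*

$$\mathbb E\|e^+\|^2\le\|e\|^2-2\langle Ke,\zeta\rangle+\|\zeta\|^2+\operatorname{Var}f. \tag{5}$$

*For two inputs to the same batch layer,*

$$\|e^+\|^2\le\|e\|^2-\|Ke\|^2,\qquad\text{and for U-RED also}\qquad \|e^+\|^2\le\|e\|^2-\|e-e^+\|^2. \tag{6}$$

*Proof.* For U-PnP, use $\|e^+\|\le\|e-f\|$ and $\|K\|\le1$.

For U-RED, $e^+=e-f-D$, where $D=\gamma\tau(e-R_q(\tilde x)+R_q(x))$. Nonexpansiveness gives $\|D\|^2\le2\gamma\tau\langle e,D\rangle$. Cauchy–Schwarz and Assumption 1 then give

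$$\|K^{\mathsf H}\zeta+D\|^2\le\|\zeta\|^2+\langle e,D\rangle.$$

Expanding $\|e-K^{\mathsf H}\zeta-D\|^2$ proves (5).

A batch layer has $\zeta=Ke$ and zero variance, which proves the first part of (6). In that case the last display reads $\|e-e^+\|^2\le\langle e,e-e^+\rangle$, which is the second part. ∎

**Lemma 2.** *Let $e^q=\tilde x^q-x^q$ and $\Theta=2\kappa/b^2$. Suppose RT-Net resets at layer $q_0$ and then uses a fixed $b$. Conditionally on its state at $q_0$, for $q_0\le q_1\le Q$ and any fixed $\bar r$,*

$$
\mathbb E\|e^{q_1}\|^2+\frac\alpha4\sum_{q=q_0}^{q_1-1}\mathbb E\|Ke^q\|^2\le\|e^{q_0}\|^2+2\Theta\|Ke^{q_0}\|^2+\min\{\Gamma,\Gamma'\},
$$

*where*

$$
\Gamma=\Theta^2(b+2)\sum_{q=q_0}^{Q-1}\|r^{q+1}-r^q\|^2,\qquad
\Gamma'=2\Theta\|r^{q_0}-\bar r\|^2+\frac8b\sum_{q=q_0}^{Q-1}\|r^q-\bar r\|^2.
$$

*Proof.* Put $m=1-\alpha$, $u=Ke^q$, $w=z^q-r^q$, and $h=r^q-\bar r$. Then $r(\tilde x^q)-z^q=u-w$. The error in the data-consistency term is $f=K^{\mathsf H}(w+\delta/p)$. Lemma 1 applies with $\zeta=\alpha u+mw$, and independence of the selections gives

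$$\operatorname{Var}f\le\frac{\alpha^2}{p\kappa}\|u-w\|^2=\frac{\alpha m}2\|u-w\|^2.$$

Since $\Theta p\alpha=m$,

$$\Theta\,\mathbb E\|z^{q+1}-\bar r\|^2=\Theta\|z^q-\bar r\|^2+2m\langle w+h,u-w\rangle+\alpha m\|u-w\|^2.$$

Add this to (5), and use the identity

$$0\le\|\zeta\|^2=\alpha\|u\|^2+m\|w\|^2-\alpha m\|u-w\|^2.$$

The terms in $\langle u,w\rangle$ cancel. The expected one-layer change of $\|e\|^2+\Theta\|z-\bar r\|^2$ is therefore at most

$$-\frac\alpha2\|u\|^2-\frac m2\|w\|^2+2m\langle h,u-w\rangle. \tag{7}$$

By Young's inequality and $m/\alpha=2/b$, (7) is at most $-\frac\alpha4\|u\|^2+\frac8b\|h\|^2$. The reset gives $z^{q_0}-r^{q_0}=Ke^{q_0}$. Summation proves the bound with $\Gamma'$.

For the other bound, apply (7) at layer $q$ with $\bar r=r^q$, so that $h=0$. Since $\Theta\ge m$, Young's inequality also gives

$$\Big(\Theta-\frac m2\Big)\|z^{q+1}-r^{q+1}\|^2\le\Theta\|z^{q+1}-r^q\|^2+\frac{2\Theta^2}m\|r^{q+1}-r^q\|^2.$$

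Now sum the changes of $\|e^q\|^2+(\Theta-m/2)\|z^q-r^q\|^2$, using $2/m=b+2$. ∎

Theorem 1(a) is Lemma 2 with $q_0=0$ and $e^0=0$. For SGD-Net, Lemma 1 applies with $\zeta=Ke^q$ and

$$\operatorname{Var}f\le\frac1b\|r(\tilde x^q)\|^2\le\frac2b\big(\|Ke^q\|^2+\|r^q\|^2\big).$$

When $b\ge2$, layer $q$ adds at most $2\|r^q\|^2/b$ to the mean squared error. This proves Theorem 1(b). ∎

## Appendix B. Proof of Theorem 2

For the upper bound, take $b=2\varphi(\kappa V/\varepsilon)$ in Theorem 1(a), or use batch processing if this exceeds $\kappa$. In Theorem 1(b), take $B=\lceil2IS^2/(\kappa\varepsilon^2)\rceil$.

For the lower bound, we build a prior that feeds a sequence of probes to an unknown operator and records the responses. We first show that an emulator must pay for each response separately.

### B.1 A direct-sum bound for matrix-vector queries

Fix integers $M,J\ge1$. Let $O=(O_1,\dots,O_M)$ consist of independent Haar unitary matrices of size $d$. Let $\Omega$ be the first $J$ columns of the identity. All $o(1)$ terms refer to $d\to\infty$ with the other parameters fixed.

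For $\ell\ne0$, the law of $O_i^\ell$ is invariant under unitary conjugation. Hence each entry has second moment at most $\mathbb E|\operatorname{tr}O_i^\ell|^2/d^2+O(1/d)$. Moreover, $\mathbb E|\operatorname{tr}O_i^\ell|^2=\min\{|\ell|,d\}$ [18]. There are consequently sets $\mathcal G_d$, of probability tending to one, on which uniformly

$$\Omega^{\mathsf H}O_i^\ell\Omega=o(1)\qquad\text{for every }i\text{ and every fixed }\ell\ne0. \tag{8}$$

Below, $\int$ denotes the average over $\theta\in[-\pi,\pi]$.

**Lemma 3.** *Let $\Phi(\theta)=\sum_\ell\Phi_\ell e^{\mathrm i\ell\theta}$ be a nonzero $J\times J$ trigonometric polynomial with $\|\Phi_0\|_F^2\le\frac12\int\|\Phi\|_F^2$. Define*

$$Z_i=\sum_\ell O_i^\ell\Omega\Phi_\ell,\qquad \mathcal E=M\int\|\Phi\|_F^2,\qquad L=\int\|\Phi\|_{\rm op}.$$

*For all sufficiently large $d$, any algorithm that estimates $Z=(Z_i)_i$ with mean squared Frobenius error at most $\mathcal E/9$ for every $O\in\mathcal G_d$ must, for some $O\in\mathcal G_d$, make at least $\mathcal E/(32L^2)$ products with the matrices $O_i,O_i^{\mathsf H}$ in expectation.*

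*Proof.* First consider a deterministic algorithm making $N$ queries. Let $\mathcal F_t$ be its transcript after $t$ queries.

The transcript determines $O_i$ on a subspace $\mathcal D_i$, with image $\mathcal R_i$. Let $\hat O_i$ equal $O_i$ on $\mathcal D_i$ and zero on $\mathcal D_i^\perp$. By Haar invariance and induction on $t$, the remainders $O_i-\hat O_i$ are conditionally independent Haar isometries from $\mathcal D_i^\perp$ to $\mathcal R_i^\perp$. Multiplying a remainder by a uniform phase preserves its law. Averaging over that phase gives

$$\mathbb E[O_i^\ell\mid\mathcal F_t]=\hat O_i^\ell\qquad(\ell\ge1). \tag{9}$$

Negative powers are obtained by taking adjoints. In particular,

$$\mathbb E\|Z-\mathbb EZ\|_F^2=M\sum_{\ell\ne0}\|\Phi_\ell\|_F^2\ge\mathcal E/2.$$

We claim that the martingale $X_t=\mathbb E[Z\mid\mathcal F_t]$ satisfies, uniformly over algorithms,

$$\mathbb E\|X_t-X_{t-1}\|_F^2\le L^2+o(1). \tag{10}$$

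By symmetry, it suffices to treat a forward query. Only the queried component of $X_t$ changes, so we restrict to it and suppress its index. We may assume that the query is a unit vector $v\perp\mathcal D$. The response $w=Ov$ is uniform on the unit sphere of $\mathcal R^\perp$, and $\hat O$ becomes $\hat O+wv^{\mathsf H}$.

Let $\mathcal K$ be spanned by $\mathcal D$, $\mathcal R$, $v$, and the columns of $\Omega$. Its dimension is bounded independently of $d$. Thus the projection $w_\perp$ of $w$ onto $\mathcal K^\perp$ satisfies $\mathbb E\|w-w_\perp\|^2=o(1)$. For $\ell\ge1$,

$$
(\hat O+w_\perp v^{\mathsf H})^\ell\Omega=\hat O^\ell\Omega+w_\perp v^{\mathsf H}\hat O^{\ell-1}\Omega,\qquad
(\hat O^{\mathsf H}+vw_\perp^{\mathsf H})^\ell\Omega=(\hat O^{\mathsf H})^\ell\Omega.
$$

The columns of $X_{t-1}$ lie in $\mathcal K$. Hence $X_t-X_{t-1}=ww^{\mathsf H}X_t+o(1)$ in mean square. By conditional Jensen's inequality,

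$$\mathbb E\|X_t-X_{t-1}\|_F^2\le\mathbb E\|w^{\mathsf H}Z\|^2+o(1).$$

Choose a positive trigonometric polynomial $h\ge\|\Phi\|_{\rm op}$. Write $O=\sum_je^{\mathrm i\theta_j}p_jp_j^{\mathsf H}$ and $h(O)=\sum_jh(\theta_j)p_jp_j^{\mathsf H}$. Since $Z=\sum_jp_jp_j^{\mathsf H}\Omega\Phi(\theta_j)$, Cauchy–Schwarz yields

$$
\|w^{\mathsf H}Z\|^2\le\big(w^{\mathsf H}h(O)w\big)\|\Sigma\|_{\rm op},\qquad
\Sigma=\sum_j\frac{\Phi(\theta_j)^{\mathsf H}\Omega^{\mathsf H}p_jp_j^{\mathsf H}\Omega\Phi(\theta_j)}{h(\theta_j)}.
$$

Both factors are bounded independently of $d$. By (8) and trigonometric approximation, $\Sigma$ converges in probability to $\int\Phi^{\mathsf H}\Phi/h$, simultaneously for all $M$ matrices. This limit has norm at most $\int h$.

Also, $w^{\mathsf H}h(O)w=v^{\mathsf H}h(O)v$. Its expectation given $\mathcal F_{t-1}$ is exactly $\int h$, by (9) and $\hat Ov=0$. Letting $\int h\downarrow L$ proves (10).

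Martingale increments are orthogonal, so every estimate based on $N$ queries has average risk at least

$$\mathcal E/2-NL^2-o(1). \tag{11}$$

Conditioning on the seed extends (11) to randomized algorithms.

Suppose now that an algorithm violates the lemma. Stop it before it exceeds $\mathcal E/(4L^2)$ queries, returning zero if it has not finished. On $\mathcal G_d$ this happens with probability at most $1/8$, and $\|Z\|_F^2=\mathcal E+o(1)$. Project the output onto a ball, of radius independent of $d$, that contains every possible $Z$. The average risk is then at most $\mathcal E/9+\mathcal E/8+o(1)$. This contradicts the bound $\mathcal E/4-o(1)$ from (11). ∎

### B.2 A network that records the responses

All our hard families use $\gamma=1$, $\tau=1/4$, a parameter $\mu\in[1,\kappa]$, and

$$M=\lfloor\mu I/\kappa\rfloor\ge\frac{\mu I}{2\kappa}\ge\frac\mu2$$

blocks satisfying $\|K_i\|^2\le1/(2\mu)$. To obtain $I$ blocks, replace each block and its data by $\lfloor I/M\rfloor$ copies scaled by $\lfloor I/M\rfloor^{-1/2}$, and pad with zero blocks. This enforces Assumption 2 and preserves the trajectory, energy, and roughness. An access to a copy is one access to the original.

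**Construction.** Fix $\sigma>0$ and an integer $W\in[2,Q/2]$. Set

$$J=\Big\lfloor\frac Q{2W}\Big\rfloor,\quad \beta=\frac1{12W},\quad k=\max\{1,\sqrt{W/\mu}\},\quad \eta=\frac1{16\sqrt{k\mu M}}.$$

The image is $x=(a,u,s_1,\dots,s_J)$. It consists of a probe $a\in\mathbb C^J$, a work vector $u=(u_i)\in(\mathbb C^d)^M$, and records $s_j\in(\mathbb C^d)^M$. For $O\in\mathcal G_d$, take $y=0$, $x^0=0$, and

$$
K_ix=\frac14\Big(\frac{u_i-O_i^{\mathsf H}u_i}{\sqrt\mu},\ \ \frac{\Omega^{\mathsf H}O_i^{\mathsf H}u_i}{\sqrt{k\mu}}-\frac a{\sqrt M}\Big).
$$

Then $\|K_i\|^2\le3/(8\mu)$ and $\|K\|^2\le3/8$. A product with $K_i$ or $K_i^{\mathsf H}$ requires one product with $O_i^{\mathsf H}$ or $O_i$.

Define $\omega^q\in\mathbb R^J$ by the disjointly supported windows

$$\omega_j^q=\max\{0,\,1-|q-(2j-1)W|/W\}.$$

The priors are $R_q=\mathrm{Id}-4\nabla\psi_q$, where

$$\psi_q(x)=\langle f^q,a\rangle+\frac\beta2\Big(\|u\|^2+\sum_j\omega_j^q\|u-s_j\|^2\Big).$$

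The vectors $f^q$, specified below, do not depend on $O$. Each $\psi_q$ is convex with gradient Lipschitz constant at most $3\beta\le1/8$. Assumption 1 therefore holds, and the network is

$$x^{q+1}=x^q-K^{\mathsf H}Kx^q-\nabla\psi_q(x^q). \tag{12}$$

**Frequency response.** Put $\lambda(\theta)=|1-e^{\mathrm i\theta}|^2/(16\mu)\in[0,1/4]$. Starting from zero, define $\mathbb R^J$-valued polynomials in $\lambda$ by

$$
\begin{aligned}
U^{q+1}&=(1-\lambda-\beta)U^q-\beta\sum_j\omega_j^q(U^q-T_j^q)+\omega^q,\\
T_j^{q+1}&=T_j^q+\beta\omega_j^q(U^q-T_j^q).
\end{aligned}
$$

After collecting terms, all coefficients in these recursions are nonnegative. With $\Lambda=(\lambda+\beta)^{-1}$, we have

$$\|U^q\|_1,\ \|T_j^q\|_1\le\Lambda,\qquad \|U^{q+1}-U^q\|_1,\ \|T_j^{q+1}-T_j^q\|_1\le38\beta\Lambda. \tag{13}$$

The first bounds follow by induction, and they give $\|T_j^{q+1}-T_j^q\|_1\le2\beta\Lambda$. For the remaining bound, subtract consecutive recursions for $U$ and use $\|\omega^q-\omega^{q-1}\|_1\le12\beta$. This gives

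$$\|U^{q+1}-U^q\|_1\le(1-\lambda-\beta)\|U^q-U^{q-1}\|_1+26\beta^2\Lambda+12\beta,$$

and $U^1=U^0$ completes the induction.

Let $F(\lambda)$ have columns $T_1^Q,\dots,T_J^Q$. The windows are translates of one another, and record $j$ interacts with $U$ only during window $j$. Hence $F$ is a nonnegative triangular Toeplitz matrix, and

$$\|F\|_{\rm op}\le\|T_J^Q\|_1\le\Lambda. \tag{14}$$

Suppose that $\lambda\le\beta$. Then $U_1^{q+1}\ge(1-3\beta)U_1^q+\omega_1^q$ and $(1-3\beta)^{2W}\ge1/2$. Thus $U_1^q\ge(W-1)/4\ge W/8$ for $W\le q\le2W$. Summing over the second half of the first window gives

$$F_{jj}=F_{11}\ge\frac\beta2\cdot\frac W2\cdot\frac W8=\frac W{384}\qquad(\lambda\le\beta). \tag{15}$$

Since $\lambda(\theta)\asymp\theta^2/\mu$, we also have

$$\int\Lambda\lesssim\frac Wk,\qquad \int\Lambda^2\lesssim\frac{W^2}k,\qquad \int\mathbf 1_{\{\lambda\le\beta\}}\gtrsim\frac1k. \tag{16}$$

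**The trajectory.** Define

$$\bar a^q=\sigma\omega^q+\frac\sigma{16k\mu}\int U^q,\qquad f^q=\bar a^q-\bar a^{q+1}-\frac\sigma{16}\omega^q.$$

Let $H_i=(\mathrm{Id}-O_i)(\mathrm{Id}-O_i^{\mathsf H})/(16\mu)$, and let $\Omega_l$ be column $l$ of $\Omega$. Up to $o(1)$, uniformly on $\mathcal G_d$, the trajectory is

$$
a^q=\bar a^q,\qquad u_i^q=\sigma\eta\sum_lU_l^q(H_i)O_i\Omega_l,\qquad s_{j,i}^q=\sigma\eta\sum_l(T_j^q)_l(H_i)O_i\Omega_l. \tag{17}
$$

To verify this, put $\xi_i=a-\sqrt{M/(k\mu)}\,\Omega^{\mathsf H}O_i^{\mathsf H}u_i$. The $u_i$-component of $K^{\mathsf H}Kx$ is $H_iu_i-\eta O_i\Omega\xi_i$, and its $a$-component is $\sum_i\xi_i/(16M)$. For the expressions in (17), equation (8) gives $\xi_i=\sigma\omega^q+o(1)$. They therefore satisfy (12) up to $o(1)$, and induction proves (17).

By (8), squared norms along the trajectory converge to values independent of $O$. For example,

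$$\|u^q\|^2\to\frac{\sigma^2}{256k\mu}\int\|U^q\|^2,\qquad \|r^q\|^2\to\frac{\sigma^2}{256k\mu}\int\lambda\|U^q\|^2+\frac{\sigma^2}{16}\|\omega^q\|^2.$$

The corresponding formulas hold for records and for differences. Using (13), (16), and $W\le k^2\mu$, we obtain for large $d$

$$\|a^q\|,\ \|f^q\|,\ \|r^q\|\lesssim\sigma,\qquad \|u^q\|,\ \|s_j^q\|\lesssim\sigma\sqrt W. \tag{18}$$

The one-layer increments of these five sequences obey the same bounds divided by $W$. In particular, the energy is at most $C\sigma\sqrt Q$ and the roughness is at most $C\sigma\sqrt Q/W$.

**Cost.** By (17), the final records equal, up to $o(1)$, the target $Z$ of Lemma 3 for

$$\Phi(\theta)=\sigma\eta\,e^{\mathrm i\theta}F(\lambda(\theta)).$$

Since $\lambda$ is even, $\Phi_0=\Phi_2$, so the hypothesis of the lemma holds. Equations (14)–(16) give

$$\mathcal E\gtrsim\frac{M\sigma^2\eta^2JW^2}k\gtrsim\sigma^2Q\min\{1,W/\mu\},\qquad L^2\lesssim\frac{\sigma^2\eta^2W^2}{k^2}\lesssim\frac{\mathcal E}{MJk}.$$

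If $\varepsilon^2\le\mathcal E/10$, an accurate emulator thus needs $\gtrsim MJk$ accesses. In passes, this says that

$$\varepsilon^2\le c\,\sigma^2Q\min\{1,W/\mu\}\quad\Longrightarrow\quad\mathsf C(\varepsilon)\gtrsim\frac Q\kappa\max\Big\{\frac\mu W,\sqrt{\frac\mu W}\Big\}. \tag{19}$$

**Parameters.** Fix a sufficiently small constant $c_1$, and then a sufficiently large constant $C_1$. Given $V$, put $W_1=C_1\varepsilon/V$. For an integer $W_0\in[2,Q/2]$ with $W_0\ge W_1$, choose

$$\mu=\min\{\kappa,W_0^3/W_1^2\},\qquad W=\big\lceil\max\{2,W_1,(\mu W_1^2)^{1/3}\}\big\rceil\le W_0,\qquad \sigma=\frac{c_1VW}{\sqrt Q}.$$

The family has roughness at most $V$ and energy at most $VW_0$. The hypothesis of (19) holds because $\min\{W^2,W^3/\mu\}\ge W_1^2$.

With $t=\mu/W_1$, we have $\mu/W\gtrsim\min\{\mu,t,t^{2/3}\}$. The maximum in (19) is therefore $\gtrsim\min\{\mu,\varphi(t)\}$. If $\mu=\kappa$, then $t\asymp\kappa V/\varepsilon$. Otherwise $t^{2/3}=W_0^2/W_1^2\le\mu$. In both cases,

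$$\mathsf C(\varepsilon)\gtrsim\frac Q\kappa\min\Big\{\kappa,\ \varphi\Big(\frac{\kappa V}\varepsilon\Big),\ \frac{V^2W_0^2}{\varepsilon^2}\Big\}. \tag{20}$$

### B.3 The cost of the first pass

A second family works for both architectures and has shared weights. On $\mathbb C^M$, let $K_ix=\varsigma_ix_i/\sqrt{2\mu}$ with independent uniform signs $\varsigma_i$. Take $x^0=0$ and a constant data vector. Use $R=(1-2/Q)\mathrm{Id}$ for U-RED and $R=(1-1/(2Q))\mathrm{Id}$ for U-PnP.

Scale the data so that the fixed point is $x^*=5\varepsilon\varsigma/\sqrt M$. Direct substitution gives

$$x^q=\big(1-(1-\vartheta)^q\big)x^*,\qquad \frac1{2Q}\le\vartheta\le\frac1{2Q}+\frac1{2\mu},\qquad \|K^{\mathsf H}r(x^*)\|\le\frac{\|x^*\|}Q.$$

Hence $\|r(x^*)\|^2\lesssim\varepsilon^2\mu/Q^2$. If $\mu\ge Q$, the squared energy is $\lesssim\varepsilon^2\mu/Q$ and the squared roughness is $\lesssim\varepsilon^2/Q^2$.

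Each coordinate of $x^Q$ has modulus at least $5\varepsilon/(3\sqrt M)$. The sign of an untouched block remains uniform given the transcript. An emulator making at most $M/2$ accesses in expectation therefore has average squared error at least $25\varepsilon^2/18$. Consequently,

$$\mathsf C(\varepsilon)\gtrsim\mu/\kappa. \tag{21}$$

### B.4 Completing the proof

We may replace $V$ by $\min\{V,S/2\}$. This shrinks the class and changes (3) by at most a constant factor, because $(\kappa S/\varepsilon)^{2/3}\ge\min\{\kappa,S^2/\varepsilon^2\}$. Put

$$\mathsf X=\frac Q\kappa\varphi\Big(\frac{\kappa V}\varepsilon\Big),\qquad \mathsf Y=\frac{QS^2}{\kappa\varepsilon^2},\qquad \mathsf Z=\frac{Q^3V^2}{\kappa\varepsilon^2}.$$

Equation (20), with $W_0=\lfloor\min\{S/V,Q/2\}\rfloor$, gives $\mathsf C\gtrsim\min\{Q,\mathsf X,\mathsf Y,\mathsf Z\}$.

We also have $\mathsf C\gtrsim\min\{1,\mathsf Y\}$. If $\kappa\le Q$, this holds because $\mathsf X,\mathsf Y,\mathsf Z\ge1$. If $\kappa>Q$, apply (21) with $\mu=\min\{\kappa,c'QS^2/\varepsilon^2\}$ for a small constant $c'$. The hypothesis on $\varepsilon$ ensures that $\mu\ge Q$ and that this family satisfies (2).

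Finally, $QV\ge\varepsilon$ implies $\mathsf X\le\mathsf Z^{1/2}+\mathsf Z^{1/3}$. If $\mathsf Z<1$, the right side of (3) is at most $3\min\{1,\mathsf Y\}$. If $\mathsf Z\ge1$, then $\mathsf X\le2\mathsf Z$, and

$$\mathsf C\gtrsim\min\{1,\mathsf Y\}+\min\{Q,\mathsf X,\mathsf Y\}\ge\min\{Q,1+\mathsf X,\mathsf Y\}.\qquad∎$$

## Appendix C. Proof of Theorem 3

### C.1 Upper bounds

Let $r^*=r(x^*)$. Applying (6) to $(x^q,x^*)$ gives

$$\sum_q\|r^q-r^*\|^2\le1. \tag{22}$$

The squared energy is thus at most $2(1+Q\nu^2)$, and Theorem 1(b) gives the last term in (4).

For U-RED, put $v^q=x^{q+1}-x^q$. The second part of (6) gives $\sum_q\|v^q\|^2\le1$. Its first part, applied to $(x^{q+1},x^q)$, gives $\|v^{q+1}\|^2\le\|v^q\|^2-\|r^{q+1}-r^q\|^2$. Therefore

$$\sum_{q\ge t}\|r^{q+1}-r^q\|^2\le\|v^t\|^2\le\frac1{t+1}. \tag{23}$$

We index the stages of RT-Net backward in time. Let $t_0$ be the largest power of two with $2t_0\le Q$. Define

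$$\ell_0=0,\qquad \ell_{j+1}=\min\{\lfloor4\ell_j/3\rfloor+1,\ \log_2t_0\},\qquad t_j=t_02^{-\ell_j},$$

stopping when $t_j=1$. There are $O(\log\log Q)$ stages.

Draw independent reset layers $q_j$ uniformly from the integers in $[t_j,2t_j)$, and put $q_{-1}=Q$. Compute layer $0$ in batch. From $q_j$ to $q_{j-1}$, run RT-Net with $b_j=b\,2^{2\ell_j/3}$. Stages with $b_j>\kappa$ are run in batch instead. They occur first and introduce no error.

Since $t_{j-1}b_j\le Qb\,2^{2/3-\ell_{j-1}/9}$, the expected number of passes is $O(\log\log Q+Qb/\kappa)$.

Give the quantities in Lemma 2 the subscript $j$ in stage $j$, and take $\bar r=r^*$. Let $\Theta$ and $\alpha$ correspond to $b$. Define

$$\Xi_j=\mathbb E\|e^{q_j}\|^2+2\Theta_j\mathbb E\|Ke^{q_j}\|^2.$$

This is zero at the first stochastic stage. Stage $j$, continued without another reset, is independent of $q_{j-1}$. Averaging Lemma 2 over $q_{j-1}$ therefore gives

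$$\Xi_{j-1}\le\Big(1+\frac{8\Theta_{j-1}}{\alpha_jt_{j-1}}\Big)\big(\Xi_j+\mathbb E\min\{\Gamma_j,\Gamma_j'\}\big).$$

Here $\alpha_j\ge\alpha$ and $\Theta_j/t_j\le(4\Theta/Q)2^{-\ell_j/3}$. If $\Theta\lesssim\alpha Q$, the product of the prefactors is bounded. One more application of Lemma 2 then yields

$$\mathbb E\|e^Q\|^2\lesssim\sum_j\mathbb E\min\{\Gamma_j,\Gamma_j'\}.$$

By (22), $\mathbb E\Gamma_j'\le2\Theta_j/t_j+8/b_j$, so the sum is $\lesssim\Theta/Q+1/b$. The choice $b=C(\varepsilon^{-2}+\kappa/Q)$ satisfies $\Theta\lesssim\alpha Q$ and gives accuracy $\varepsilon$ for both architectures.

For U-RED, (23) also gives $\Gamma_j\le4\Theta^2(b+2)2^{-\ell_j}/Q$. Choose $b=C\varphi(\kappa/(\varepsilon\sqrt Q))$. Then $\Theta\le2\sqrt Q$ and $\alpha\ge Q^{-1/4}/3$, so again $\Theta\lesssim\alpha Q$, and the mean squared error is at most $\varepsilon^2$. The cheaper choice proves the upper bound.

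### C.2 Lower bound for weight-shared U-RED

Use the family behind (20) with $V=Q^{-1/2}$ and $W_0=\lfloor\sqrt Q\rfloor$. Then $W\le\sqrt Q$ and $\sigma=c_1W/Q$, and (20) becomes

$$\mathsf C(\varepsilon)\gtrsim\min\{Q,\ Qb_\star/\kappa\}. \tag{24}$$

It remains to produce all these trajectories with one nonexpansive prior. A map $\mathrm{Id}-4D$ is nonexpansive exactly when

$$\langle D(x)-D(x'),x-x'\rangle-2\|D(x)-D(x')\|^2\ge0\quad\text{for all }x,x'. \tag{25}$$

We first bound the failure of (25), and then add a coordinate that compensates for it.

Take $x=x^q(O)$ and $x'=x^{q'}(O')$, with $O,O'\in\mathcal G_d$ and $0\le q,q'<Q$. Put $D=\nabla\psi_q(x)$, $D'=\nabla\psi_{q'}(x')$, and $h=|q-q'|$. We claim that, for large $d$,

$$\langle D-D',x-x'\rangle-2\|D-D'\|^2\ge-C\sigma^2\min\{h^2/W^2,1\}. \tag{26}$$

Convexity and $1/8$-smoothness give

$$
\begin{aligned}
\psi_{q'}(x)&\ge\psi_{q'}(x')+\langle D',x-x'\rangle+4\|\nabla\psi_{q'}(x)-D'\|^2,\\
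\psi_q(x')&\ge\psi_q(x)+\langle D,x'-x\rangle.
\end{aligned}
$$

Let $\Delta=\psi_q-\psi_{q'}$. Adding these inequalities shows that the left side of (26) is at least

$$\Delta(x)-\Delta(x')-4\|\nabla\Delta(x)\|^2.$$

This is exactly zero when $h=0$. Suppose that $h\ge1$. The value $\Delta(x')$ depends only on $a'$ and the norms $\|u'-s_j'\|$. By (8) and (17), replacing $O'$ by $O$ changes it by $o(1)$. Along a single trajectory, (18) and its increment bounds give

$$
|\Delta(x^q)-\Delta(x^{q'})|\lesssim\Big(\frac{\sigma h}W\Big)^2+\beta\,\frac hW\cdot\sigma\sqrt W\cdot\frac{\sigma h}{\sqrt W}\lesssim\frac{\sigma^2h^2}{W^2},\qquad \|\nabla\Delta(x)\|\lesssim\frac{\sigma h}W.
$$

For large $d$, the $o(1)$ term is absorbed. This proves (26) for $h\le W$.

The vector $D$ has nonzero components only in $a$, $u$, and at most one record. Hence (18) gives

$$\|D\|^2+|\langle D,x\rangle|+|\langle D,x'\rangle|\lesssim\sigma^2,$$

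and likewise for $D'$. This proves (26) for $h>W$. It also bounds the failure of (25) by $C\sigma^2$ when $(x',D')=(0,0)$.

Now add a *clock* coordinate that $K$ ignores. With $\delta=1/(2Q)$, define functions in $L^2[0,1]$ by

$$\chi(t)=(1-\delta)e^{\mathrm it\sqrt\delta/2},\qquad \pi_q(t)=\chi(t)^q.$$

The clock space is the finite-dimensional span of $\pi_0,\dots,\pi_Q$. Since $\delta\le1/8$,

$$\operatorname{Re}(1-\chi)-2|1-\chi|^2\ge\delta-2\delta^2-\delta/2\ge\delta/4.$$

Also, $|\pi_q(t)|\ge1/2$, so

$$\|\pi_q-\pi_{q'}\|^2\ge\frac14\int_0^1|1-e^{\mathrm ith\sqrt\delta/2}|^2\,dt\gtrsim\min\{h^2/Q,1\}.$$

On the origin and the union of all augmented trajectories, prescribe

$$D(0)=0,\qquad D\big(\pi_q,x^q(O)\big)=\big((1-\chi)\pi_q,\ \nabla\psi_q(x^q(O))\big).$$

For two trajectory points, the clock contributes at least $c\min\{h^2/Q^2,1/Q\}$ to (25). By (26), the other coordinates lose at most $Cc_1^2\min\{h^2/Q^2,1/Q\}$. For a trajectory point and the origin, the gain is at least $c/Q$ and the loss is at most $Cc_1^2/Q$. Thus (25) holds on the whole set when $c_1$ is small.

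Kirszbraun's theorem [19] states that a nonexpansive map from any subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space. Extend $\mathrm{Id}-4D$ to such a map $R$. It depends on neither $q$ nor $O$.

Started from $(\pi_0,0)$, U-RED with the prior $R$ follows $(\pi_q,x^q(O))$ for every $O\in\mathcal G_d$. The origin is a fixed point at distance one from the initial image, and its residual is zero. Hence (24) holds under Assumption 3 for every $\nu\ge0$.

### C.3 Lower bound for weight-shared U-PnP

Take $J=Q$, $y=0$, and $x=(a_1,\dots,a_Q,u,s_1,\dots,s_Q)$, with $a_j\in\mathbb C^Q$ and $u,s_j\in(\mathbb C^d)^M$. Define

$$K_ix=\frac14\Big(\frac{u_i}{\sqrt\mu}-\frac{O_i\Omega a_1}{\sqrt M}\Big),\qquad R(x)=(a_2,\dots,a_Q,0,\ \ 0,\ \ s_2,\dots,s_Q,u).$$

Then $\|K_i\|^2\le3/(16\mu)$ and $\|K\|\le1$. The prior is nonexpansive, and the origin is a fixed point.

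Initialize $a_j$ to the $j$th coordinate vector divided by $\sqrt Q$, and all other components to zero. Each layer consumes one probe and records its response. The final records are exactly the target of Lemma 3 for

$$\Phi(\theta)=\frac{e^{\mathrm i\theta}}{16\sqrt{\mu MQ}}\,\mathrm{Id},\qquad \mathcal E=\frac1{256\mu},\qquad \frac{\mathcal E}{L^2}=MQ.$$

Choosing $\mu=\min\{\kappa,c'/\varepsilon^2\}$ proves (24) for U-PnP.

### C.4 Completing the proof

Put $\mathsf Y_0=Q/(\kappa\varepsilon^2)$. Since

$$\frac Q\kappa\varphi\Big(\frac\kappa{\varepsilon\sqrt Q}\Big)\ge\mathsf Y_0^{1/3},$$

equation (24) implies $\mathsf C\gtrsim\min\{1,\mathsf Y_0\}\ge1/\kappa$ for both architectures.

Next take $\mu=\min\{\kappa,c'Q^2\nu^2/\varepsilon^2\}$. If $\mu\ge1$, the family of Section B.3 satisfies Assumption 3, and (21) gives $\mathsf C\gtrsim\min\{1,Q\nu^2\mathsf Y_0\}$. If $\mu<1$, the same bound follows from $\mathsf C\gtrsim1/\kappa$. Combining these bounds with (24),

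$$\mathsf C(\varepsilon)\gtrsim\min\{1,(1+Q\nu^2)\mathsf Y_0\}+\min\{Q,Qb_\star/\kappa\},$$

which is at least the right side of (4). ∎

## References

[1] J. Liu, Y. Sun, W. Gan, X. Xu, B. Wohlberg, and U. S. Kamilov, "SGD-Net: Efficient model-based deep learning with theoretical guarantees," arXiv:2101.09379, 2021.

[2] J. Tang, S. Mukherjee, and C.-B. Schönlieb, "Stochastic primal-dual deep unrolling," arXiv:2110.10093, 2021.

[3] J. Liu, X. Xu, W. Gan, S. Shoushtari, and U. S. Kamilov, "Online deep equilibrium learning for regularization by denoising," arXiv:2205.13051, 2022.

[4] Y. Romano, M. Elad, and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

[5] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

[6] E. T. Reehorst and P. Schniter, "Regularization by denoising: Clarifications and new interpretations," *IEEE Trans. Comput. Imaging*, 2019.

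[7] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[8] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, 2018.

[9] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[10] M. Even et al., "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," *NeurIPS*, 2021.

[11] C. Song, Y. Jiang, and Y. Ma, "Variance reduction via accelerated dual averaging for finite-sum optimization," *NeurIPS*, 2020.

[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[13] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

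[14] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599, 2023.

[15] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[16] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, "Operator splitting performance estimation: Tight contraction factors and optimal parameter selection," *SIAM J. Optim.*, 2020.

[17] J. Tang, K. Egiazarian, M. Golbabaee, and M. Davies, "The practicality of stochastic optimization in imaging inverse problems," *IEEE Trans. Comput. Imaging*, 2020.

[18] P. Diaconis and S. N. Evans, "Linear functionals of eigenvalues of random matrices," *Trans. Amer. Math. Soc.*, 2001.

[19] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, 1934.
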